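# On the Running Time of Diameter Clustering in Three and Four Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider partitioning $n$ points of $m$-dimensional euclidean space into $k$ clusters so as to minimize the largest cluster diameter, where $k$ and $m$ are fixed. Polynomial algorithms are known when $k\le2$ or $m\le2$. We show that three clusters in three dimensions can be found in time $2^{O(\sqrt n\log^{15}n)}$. Assuming the exponential time hypothesis, this problem has no $2^{o(\sqrt n)}$ algorithm, four or more clusters in three dimensions admit no $2^{o(n/\log n)}$ algorithm, and three or more clusters in four or more dimensions admit no $2^{o(n)}$ algorithm. Under that hypothesis, the exponent of the running time is thus determined up to polylogarithmic factors for every fixed $k$ and $m$.

Keywords: clustering problems, exact algorithms, separators, unit ball graphs, exponential time hypothesis.

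## I. INTRODUCTION

Clustering problems tend to be easy on a line and hard on arbitrary graphs. Gonzalez [G] classified them by number of clusters, dimension and objective function, and began to locate the boundary between the two behaviors. In this paper we locate it for his main objective, the largest diameter, when the number of clusters and the dimension are both fixed.

In the notation of [G], an instance of the $k$-$m$MM problem is a set $X$ of $n$ points in $\mathbb R^m$. It is to be split into at most $k$ clusters so that the largest distance inside a cluster is least. The decision problem asks whether this distance can be made at most $w$. Only $O(n^2)$ values of $w^2$ matter, so we work with the decision problem. Coordinates are rational, and running times omit a factor polynomial in the input length. Our hard instances have coordinates with $n^{O(1)}$ bits.

The *conflict graph* $G$ joins two points of $X$ when their distance exceeds $w$. The required clustering exists iff $G$ is $k$-colorable. Equivalently, the complement of $G$, which is a unit ball graph, can be covered by $k$ cliques.

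Our lower bounds assume the exponential time hypothesis (ETH). It implies that satisfiability of 3-CNF formulas with $M$ literal occurrences cannot be decided in time $2^{o(M)}$ [IPZ].

Two clusters can be found by testing whether $G$ is bipartite [Br]. When $k$ is part of the input, the problem is NP-hard in the plane [G]. Capoyleas, Rote and Woeginger [CRW] solved it in the plane in polynomial time for each fixed $k$, by showing that optimal clusters may be taken to have disjoint convex hulls. They observed that this property fails in three dimensions. Megiddo [M] proved that three clusters are NP-hard when the dimension is unbounded.

The closest earlier work is that of Koana, Purohit and Simonov [KPS]. For $k$ part of the input, they gave a $2^{O(\sqrt n)}$ algorithm in the plane and, under ETH, excluded time $2^{o(n^{1-1/m})}$ in dimension $m$. By a reduction from 3-coloring they also excluded time $2^{o(n)}$ in dimension five. This left room for running times $2^{O(n^{2/3})}$ and $2^{O(n^{3/4})}$ in dimensions three and four.

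Table 1 shows our results together with the known cases. The $2^{O(n)}$ bounds are those of exhaustive search.

| Case | Upper bound | Excluded under ETH |
|---|---|---|
| $k\le2$ or $m\le2$ | polynomial [Br, CRW] | |
| $k=3,\ m=3$ | $2^{O(\sqrt n\log^{15}n)}$ (theorem 1) | $2^{o(\sqrt n)}$ (theorem 3) |
| $k\ge4,\ m=3$ | $2^{O(n)}$ | $2^{o(n/\log n)}$ (theorem 4) |
| $k\ge3,\ m\ge4$ | $2^{O(n)}$ | $2^{o(n)}$ (theorem 2) |

Table 1. The $k$-$m$MM problem for fixed $k$ and $m$.

The lower bounds also apply to minimizing the number of clusters for a given $w$. Hence, under ETH, clique cover in unit ball graphs has no $2^{O(n^{1-\epsilon})}$ algorithm in any dimension above two. A remark in [FKKPZ] places the three-cluster problem in P for every fixed dimension. Our reductions take polynomial time, so this is limited to $m\le2$ unless P = NP.

Several ideas come from elsewhere. A gap between three and four colors was found for string graphs by Bonnet and Rzążewski [BR]. Drawings on a sphere were used for three-dimensional diameter and conflict graphs in [Sw] and [B+]. Lemma 3 uses the sampling method of Clarkson and Shor [CS], and lemma 4 is a standard consequence of cuttings (compare [APPRS]). Forcing colors by auxiliary points appears in [KPS]. The logarithmic routing in theorem 4 is similar in spirit to the book embeddings of [EM].

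In section II we present the algorithm. In section III we prove the three lower bounds.

## II. An Algorithm for the 3-3MM Problem

A conflict graph may be dense and have no small separator. We show that, given any proper 3-coloring, it has a separator made of about $\sqrt n$ monochromatic sets, each with a short description (lemma 6). The algorithm guesses these sets. To obtain them, we first show that $G$ excludes a fixed induced minor (lemma 2). We then contract $G$ to a graph with nearly linearly many edges (lemma 5).

Throughout this section $X\subset\mathbb R^3$ and $L=\lfloor\log_2n\rfloor+1$. For the analysis, increase $w$ slightly and rescale, so that $w=1$ and no two points are at distance exactly 1. We use three published results.

**(T1)** (Hanani–Tutte [T].) If a graph can be drawn on a sphere so that edges without a common endpoint are disjoint curves, then it is planar. Other coincidences in the drawing are harmless, since a small perturbation puts it in general position.

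**(T2)** (Cuttings [CF].) Given $N$ hyperplanes in $\mathbb R^4$ and $r\ge1$, the space can be covered by $O(r^4)$ full-dimensional cells, each an intersection of at most five closed halfspaces, so that the interior of each cell meets at most $N/r$ of the hyperplanes.

**(T3)** (Korhonen and Lokshtanov [KL].) An *induced minor* of a graph is obtained by deleting vertices and contracting edges. Fix a graph $H$. In any graph with $E$ edges that does not have $H$ as an induced minor, one can delete $O(1+\sqrt E)$ vertices so that each remaining component has at most two thirds of the original vertices.

Given $o\in X$, a *hop* is a walk $(p,q,p')$ in $G$ whose middle vertex $q$ is not adjacent to $o$.

**Lemma 1:** Each hop $(p,q,p')$ can be assigned a curve on a sphere centered at $o$, joining the radial projections of $p$ and $p'$, with the following property. If the curves of two hops meet, then the middle vertex of one is adjacent to an end vertex of the other.

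**Proof:** We first find a curve $\gamma$ in space from $p$ to $p'$ such that

i) every point of $\gamma$ is at distance greater than 1 from $q$, and

ii) every open unit ball containing $p$ and $p'$ contains $\gamma$.

This is trivial if $p=p'$. If $|p-p'|\ge2$, then ii) is vacuous and any curve satisfying i) will do.

Otherwise, take a plane containing $p,p',q$. In it choose $c$ at distance 1 from $p$ and $p'$, on the same closed side of the line $pp'$ as $q$. Let $\gamma$ be the shorter arc from $p$ to $p'$ with center $c$. Each $z\in\gamma$ satisfies $z-c=\lambda(p-c)+\mu(p'-c)$ with $\lambda,\mu\ge0$ and $\lambda+\mu\ge1$. For every $y$,
$$|z-y|^2-1=\lambda(|p-y|^2-1)+\mu(|p'-y|^2-1)-(\lambda+\mu-1)|c-y|^2 .$$
This gives ii).

If i) failed, the point of $\gamma$ nearest to $q$ would be interior to $\gamma$, and so would lie on the ray from $c$ through $q$. Then $q$ would lie in the triangle $cpp'$. The closed unit balls about $p$ and $p'$ each cover half of this triangle, which contradicts the adjacency of $q$ to both points.

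By i), $\gamma$ avoids $o$, so we may project it from $o$. Suppose the projections for $(p,q,p')$ and $(\bar p,\bar q,\bar p')$ meet. By symmetry, we may assume that some $\bar z\in\bar\gamma$ lies on the segment from $o$ to some $z\in\gamma$. The open unit ball about $\bar q$ contains $o$ and not $\bar z$, so it does not contain $z$. By ii) it misses $p$ or $p'$, and that point is adjacent to $\bar q$. □

Let $H$ be obtained from $K_{3,17}$ by subdividing every edge once, attaching a leaf to each of the three vertices of degree 17, and adding an isolated vertex.

**Lemma 2:** $H$ is not an induced minor of $G$.

**Proof:** Suppose it is. Merge the branch set of each leaf with that of its neighbor. We obtain connected sets $A_i$, $B_j$ and $M_{ij}$, for $i\le3$ and $j\le17$, with $|A_i|\ge2$. Each union $A_i\cup M_{ij}\cup B_j$ is connected. No edge joins two such unions that differ in both $i$ and $j$. The isolated vertex supplies a point $o$ adjacent to none of these sets.

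Choose $x_i\in A_i$ and $y_j\in B_j$, and join them by a walk in $A_i\cup M_{ij}\cup B_j$. For each $j$, record the parities of its three walks. There are eight possible records, so three indices $j$ have the same one. Keep only these. Whenever the three walks from $x_i$ are odd, prefix all of them with one fixed neighbor of $x_i$ in $A_i$.

All nine walks are now even, so each is a concatenation of hops. Lemma 1 gives a drawing of $K_{3,3}$ that contradicts (T1). □

**Lemma 3:** There is a constant $C$ with the following property. Let $Y,Q\subseteq X$ and $b\ge2$, and suppose each point of $Q$ has at most $b$ neighbors in $Y$. Then at most $Cb|Y|$ pairs in $Y\times Y$ have a common neighbor in $Q$.

**Proof:** We may assume $|Y|>2b$. Let $K$ be the number of such unordered pairs of distinct points. For each, choose a common neighbor in $Q$ as its witness. By averaging, some $o\in Y$ is nonadjacent to the witnesses of at least $K/2$ pairs. Consider only these pairs.

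Sample each point of $Y$ independently with probability $1/b$. Retain a pair if its two points are exactly the sampled neighbors of its witness. This happens with probability at least $1/(4b^2)$. By lemma 1 and (T1), the retained pairs form a planar graph on the sample. Taking expectations gives $K/(8b^2)\le3|Y|/b$. □

Lift each $x\in X$ to $(x,|x|^2)\in\mathbb R^4$. A subset of $X$ is *simple* if it consists of the points whose lifts lie in an intersection of at most five halfspaces. A single point is simple, and so is the common neighborhood of two points. Halfspaces cut out $O(n^4)$ subsets, which can be listed by adding one point at a time and solving linear programs. Hence all simple sets can be listed in polynomial time.

**Lemma 4:** Let $A_0,B_0\subseteq X$ be nonempty, and suppose that at least a fraction $\delta>0$ of the pairs in $A_0\times B_0$ are adjacent. Then there are a simple set $S$ and a set $B\subseteq B_0$ such that every point of $S$ is adjacent to every point of $B$, and
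$$|S\cap A_0|=\Omega(\delta^5|A_0|),\qquad |B|\ge\delta|B_0|/4 .$$

**Proof:** The neighbors of $q$ are the points whose lifts lie above the hyperplane $x_4=2\langle q,x\rangle-|q|^2+1$, and no lift lies on it. Apply (T2) to the hyperplanes of $B_0$ with $r=2/\delta$, obtaining $R=O(\delta^{-4})$ cells. Assign each point of $A_0$ to one cell containing its lift.

Let $A_\sigma$ be the set assigned to cell $\sigma$. Let $B_\sigma$ be the set of $q\in B_0$ whose hyperplane has the interior of $\sigma$ above it. There are at most $\delta|A_0||B_0|/2$ pairs $(p,q)$ for which the hyperplane of $q$ meets the interior of the cell of $p$. Therefore
$$\sum_\sigma|A_\sigma||B_\sigma|\ge\delta|A_0||B_0|/2 .$$
The cells with $|A_\sigma|<\delta|A_0|/(4R)$ contribute less than half of this bound. So do the cells with $|B_\sigma|<\delta|B_0|/4$. Some cell is of neither kind. Let $S$ consist of all points of $X$ whose lifts lie in it, and let $B=B_\sigma$. □

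The next lemma is the only place where it matters that there are three colors.

**Lemma 5:** Fix a proper 3-coloring of $G$. Then $X$ can be partitioned into connected parts, each contained in the union of two monochromatic simple sets, so that only $O(nL^{25})$ pairs of parts are adjacent.

**Proof:** We remove the parts one at a time, using the following claim.

**Claim:** Suppose $U\subseteq X$ induces $E>0$ edges. Then there is a connected set $F\subseteq U$, contained in the union of two monochromatic simple sets, that is incident with $D>0$ of these edges and has $O(L^{24}nD/E)$ neighbors in $U$.

**Proof:** Group the nonisolated vertices of $G[U]$ into at most $L$ classes by degree, using powers of two. There are classes $P$ and $Q$, possibly equal, with degrees in $[a/2,a)$ and $[b/2,b)$, such that $P\times Q$ contains $e\ge2E/L^2$ adjacent pairs. Counting degrees gives
$$a|P|\le2L^2e,\qquad b|Q|\le2L^2e,\qquad e\le n\min(a,b).$$
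Regard these pairs as the edges of a bipartite graph on disjoint copies of $P$ and $Q$.

For $p\in P$, let $f(p)$ count the points of $U$ that share with $p$ a neighbor in $Q$. Let $g(p)$ count those among them that lie in $P$. For $q\in Q$, let $f'(q)$ count the points of $U$ that share with $q$ a neighbor in $P$. By lemma 3,
$$\sum f(p)\le Cbn,\qquad\sum g(p)\le Cb|P|,\qquad\sum f'(q)\le Can .$$
Delete from the bipartite graph every vertex that violates one of
$$f(p)\le 8Cabn/e,\qquad g(p)\le8Cab|P|/e,\qquad f'(q)\le8Cabn/e .$$
Each of the three conditions costs at most $e/8$ edges. Next, repeatedly delete vertices of $P$ with degree below $e/(4|P|)$ and vertices of $Q$ with degree below $e/(4|Q|)$. This costs at most $e/2$ edges. A nonempty graph survives, with degrees at least $a/(8L^2)$ in $P$ and at least $b/(8L^2)$ in $Q$.

In the surviving graph, let $B_0$ be the neighborhood of some $p_0\in P$, and let $A_0$ be the set of all neighbors of $B_0$. Then
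$$|B_0|\ge a/(8L^2),\qquad b/(8L^2)\le|A_0|\le g(p_0)\le16CL^2b .$$
Every point of $B_0$ has at least $b/(8L^2)$ neighbors in $A_0$, so lemma 4 applies with $\delta=\Omega(L^{-4})$. It yields $S$ and $B$. Writing $A=S\cap A_0$, we have $|A|=\Omega(b/L^{22})$ and $|B|=\Omega(a/L^6)$.

If $S$ is monochromatic, take $F=A\cup\{q\}$ for some $q\in B$. Otherwise $S$ contains two points of different colors. Their common neighborhood is simple, contains $B$, and has only the third color. In this case take $F=B\cup\{p\}$ for some $p\in A$.

In both cases $F$ is connected. We have $D\ge|A|a/4$ in the first case and $D\ge|B|b/4$ in the second, so $D=\Omega(ab/L^{22})$. The number of neighbors of $F$ in $U$ is at most $f'(q)+b$ in the first case and $f(p)+a$ in the second. Both are $O(abn/e)=O(L^2abn/E)$. This proves the claim.

Start with $U=X$ and remove such sets until no edge is left. The remaining points become singleton parts. Charge each adjacent pair of parts to the one removed first. The ratios $D/E$ add up to at most $\sum_{i\le n^2}1/i=O(L)$, so the total charge is $O(nL^{25})$. □

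**Lemma 6:** For every proper 3-coloring of $G$, there are $O(\sqrt nL^{14})$ monochromatic simple sets whose deletion leaves no component with more than $n/2$ points.

**Proof:** Contract the parts given by lemma 5. The resulting graph and all its induced subgraphs have $O(nL^{25})$ edges, and by lemma 2 none has $H$ as an induced minor.

As long as some component represents more than $n/2$ points, apply (T3) to it. There is at most one such component, and its number of vertices shrinks by a factor of $2/3$ each time. After $O(L)$ rounds we have deleted $O(\sqrt nL^{14})$ parts. Replace each deleted part by two monochromatic simple sets that cover it. □

**Theorem 1:** The 3-3MM problem can be solved deterministically in time $2^{O(\sqrt n\log^{15}n)}$.

**Proof:** We solve the more general problem in which each point has a list of permitted colors from $\{1,2,3\}$. Instances of bounded size are solved directly.

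Otherwise, enumerate all collections of simple sets within the bound of lemma 6, with one color for each set. Discard a collection unless it defines a proper partial coloring that respects the lists and leaves components of at most $n/2$ points. Remove from each remaining list the colors of the colored neighbors, and solve the components recursively. Accept if all components succeed for some collection.

An accepting run produces a proper list coloring. Conversely, if such a coloring exists, lemma 6 supplies a collection that agrees with it. The running time satisfies $T(n)\le n^{O(\sqrt nL^{14})}\,T(n/2)$, which gives the bound. □

## III. The Complexity of the 3-4MM, 3-3MM and 4-3MM Problems

All three reductions place their points very close to a fixed number of sites. We first describe how adjacencies are controlled (lemma 7) and give an arrangement of sites for three colors (lemma 8). This suffices in four dimensions. We then replace the fourth coordinate by planar wiring (lemma 9). Finally, a fourth color lets two planar wirings interact.

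A *frame* is a fixed finite set of *sites*, in which certain pairs at distance exactly 1 are designated as *rods*. All rods lie in the plane of the first two coordinates. We write $e_3,e_4$ for the remaining unit coordinate vectors. A point $x$ *at site $s$* has the form
$$x=s+\varepsilon\xi_x+\varepsilon^2\eta_x .$$
On a rod $ss'$, it is *active* if $\langle s-s',\xi_x\rangle=0$ and *withdrawn* if this product is negative. Its *offset* on that rod is $a_x=|\xi_x|^2+2\langle s-s',\eta_x\rangle$. Two active points at opposite ends of a rod have the *score*
$$a_x+a_y-2\langle\xi_x,\xi_y\rangle .$$

**Lemma 7:** Let $R\ge1$. Suppose that

- all $|\xi_x|$ and $|\eta_x|$ are at most $R$;
- on every rod, each product $\langle s-s',\xi_x\rangle$ is zero or at most $-1/R$;
- every score is nonnegative or at most $-1/2$.

Put $\varepsilon=cR^{-3}$ and $w^2=1-\varepsilon^2/4$, where $c>0$ is a small constant depending on the frame. Then points at opposite ends of a rod are adjacent iff both are active and their score is nonnegative. Points whose sites are more than 1 apart are adjacent, and points whose sites are less than 1 apart are not. This remains true if $w$ and the coordinates are changed by at most $c\varepsilon^2$.

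**Proof:** For $x,y$ at the ends of a rod $ss'$,
$$|x-y|^2=1+2\varepsilon\big(\langle s-s',\xi_x\rangle+\langle s'-s,\xi_y\rangle\big)+\varepsilon^2\big(a_x+a_y-2\langle\xi_x,\xi_y\rangle\big)+O(\varepsilon^3R^2).$$
If either point is withdrawn, this is at most $1-2\varepsilon/R+O(\varepsilon^2R^2)<1-\varepsilon^2$. If both are active, the score decides the comparison with $w^2$, with a margin of at least $\varepsilon^2/8$. The other assertions hold because every point is within $O(c)$ of its site. □

In our constructions $\log R$ is polynomial in $n$, so rational coordinates can be computed in polynomial time. We specify a point by its site, its vector $\xi$ and its offsets, using two observations.

**(O1)** The offsets on any two nonparallel rods at a site can be prescribed freely, by solving for $\eta$ in the plane.

**(O2)** Suppose $\xi=\pm te_3$, and the offsets are $-t^2$ on two rods that form an angle $2\theta<180^\circ$. Then $\eta$ lies along their bisector and has length $t^2/\cos\theta$. On a third rod at angle $\varphi$ from the bisector, the offset is therefore $-\kappa t^2$, where $\kappa=2\cos\varphi/\cos\theta-1$.

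Our first frame contains the vertices of a regular pentagon with unit diagonals,
$$S_1=(0,\tfrac12),\quad S_2=(0,-\tfrac12),\quad S_3\approx(.588,.309),\quad S_4\approx(-.363,0),\quad S_0\approx(.588,-.309).$$
It has three more sites in the plane,
$$V=(-\sin6^\circ,\tfrac12-\cos6^\circ),\qquad W=(-\sin6^\circ,\cos6^\circ-\tfrac12),\qquad Z=(\tfrac34,0),$$
and two *poles* $(.16,0,\pm.84)$. The rods are $S_0S_1$, $S_1S_2$, $S_2S_3$, $S_3S_4$, $S_4S_0$, $S_1V$ and $S_2W$. Table 2 lists the other distances that matter.

| Far pairs | Squared distance | Near pairs | Squared distance |
|---|---|---|---|
| the two poles | $>2.8$ | a pole and any $S_i$ | $<.99$ |
| a pole and $V$, $W$ or $Z$ | $>1.01$ | sides of the pentagon | $<.39$ |
| $VS_3$, $WS_0$ | $>1.12$ | $VW$, $VZ$, $WZ$ | $<.98$ |
| $ZS_4$ | $>1.23$ | $ZS_1$, $ZS_2$, $VS_2$, $WS_1$ | $<.82$ |

Table 2. The pentagon frame.

We place one point at $Z$ and one at each pole, with $\xi=\eta=0$. We also place *ports* and *gates*.

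- An *upper port* with integer position $t$ is a point at $S_0$ with $\xi=te_3$ and offset $1-t^2$ on $S_0S_1$. A *lower port* is a point at $S_3$ with $\xi=-te_3$ and offset $1-t^2$ on $S_3S_2$. In four dimensions, any multiple of $e_4$ may be added to these vectors.
- A gate with position $\tau$ has a point at $S_1$ with $\xi=-\tau e_3$ and a point at $S_2$ with $\xi=\tau e_3$. Their offsets on the rods of the pentagon are $-\tau^2$. Gate positions are distinct multiples of 4. A port *belongs* to the gate if $|t-\tau|\le1$.
- A gate is either *free* or *rigid*. A rigid gate has exactly one upper and one lower port. It also has a point at $V$ with $\xi=\kappa\tau e_3$ and a point at $W$ with $\xi=-\kappa\tau e_3$, both with offset $-\kappa\tau^2$. Here $\kappa=2\cos24^\circ/\cos18^\circ-1>.9$.

**Lemma 8:** Suppose that there is at least one rigid gate and that lemma 7 applies. Allow further points at $S_0,S_3,S_4$, provided that those at $S_0$ and $S_3$ are withdrawn on $S_0S_1$ and $S_3S_2$ respectively. Then $G$ is 3-colorable iff the points at $S_0,S_3,S_4$ have a proper 2-coloring in which

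i) the two ports of every rigid gate have different colors, and

ii) at every free gate, the upper ports all have one color or the lower ports all have one color.

**Proof:** The score between a port and a gate point on its side is $1-(t-\tau)^2$. The scores on $S_1S_2$ are $-(\tau-\tau')^2$. By (O2), the scores on $S_1V$ and $S_2W$ are $-\kappa(\tau-\tau')^2$. So, across rods, a gate point is adjacent exactly to its partner, to the gate's ports on its side and, if the gate is rigid, to one point at $V$ or $W$.

Consider a 3-coloring in which the poles have colors 1 and 2. All points at $V,W,Z$ have color 3. Hence color 3 is absent from $S_0,S_3,S_4$ and from the points of rigid gates at $S_1,S_2$. The ports of a rigid gate are the ends of a 2-colored path of length three, which gives i). If ii) failed at a free gate, both of its points would need color 3.

Conversely, take such a coloring with colors 1 and 2. Give the poles colors 1 and 2, and give color 3 to all points at $V,W,Z$. Complete the path at each rigid gate with colors 1 and 2. At a free gate, choose a side whose ports have one color. Give the gate point on that side the other color in $\{1,2\}$, and give its partner color 3. By table 2 the coloring is proper. □

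**Theorem 2:** Assuming ETH, the 3-4MM problem cannot be solved in time $2^{o(n)}$.

**Proof:** Take a formula with three literals per clause and $M$ literal occurrences. Introduce two variables $\mathbf0,\mathbf1$, which will be forced to differ and which name the truth values. Call a pair of variables *split* if their values differ.

For each clause, introduce new variables $z,z'$ and give its three occurrences the *clause pairs* $(\mathbf0,z)$, $(z,z')$, $(z',\mathbf1)$. At least one of these is split, and any one can be made the only split pair. Give each occurrence of $x$ the *literal pair* $(x,\mathbf1)$, and each occurrence of $\bar x$ the literal pair $(x,\mathbf0)$. A literal pair is split iff the literal is false. Thus the formula is satisfiable iff there is an assignment with $\mathbf0\ne\mathbf1$ in which no occurrence has both of its pairs split.

Use one free gate per occurrence. Its two upper ports represent the clause pair and its two lower ports represent the literal pair. Use one rigid gate whose ports represent $\mathbf0$ and $\mathbf1$.

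Number all the variables. For variable number $u$, place a point at $S_4$ with $\xi=-ue_4$ and both offsets $-u^2$. For each port representing it, add $ue_4$ to the vector $\xi$ and prescribe offset $-u^2$ on the rod to $S_4$. The scores on the two rods at $S_4$ are then $-(u-u')^2$. So each variable is adjacent exactly to its own ports. Lemma 8 completes the reduction, which uses $O(M)$ points. □

In three dimensions the ports must be connected in another way. A partition of a set of integers is *noncrossing* if there are no $i<i'<j<j'$ with $i,j$ in one block and $i',j'$ in another. Disjoint connected sets drawn on one side of a line induce such a partition on the points where they meet it.

**Lemma 9:** Let $ss'$ be a rod, and suppose the far ends of all other rods at $s$ and $s'$ lie strictly on one side of the line $ss'$. Fix $\sigma=\pm1$. Suppose $N$ ports at $s$ have $\xi=\sigma te_3$ and offset $-t^2$ on $ss'$, for distinct integers $t\in[0,T]$. Let a noncrossing partition of them be given.

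One can add at most $2N$ points at $s$ and $s'$, withdrawn on all other rods, so that a 2-coloring of the ports extends properly to the added points iff it is constant on each block.

If $t$ is the least or the greatest position, one can also add a *terminal* at $s'$, with $\xi=-\sigma te_3$ and offset $-t^2$ on $ss'$. The only condition that this rod imposes on the terminal is that its color differ from that of port $t$.

**Proof:** Let $\nu$ be the unit normal to $ss'$ in the plane that points toward the other rods. Put $\Lambda=T^2+2$, and let $d(t)$ be the least position in the block of $t$.

For each port $t$, add a point $y_t$ at $s'$ with
$$\xi=-\sigma te_3+\Lambda^{d(t)}\nu,\qquad\text{offset }-t^2 .$$
For each two consecutive ports $i<j$ of a block, add a point $x_{ij}$ at $s$ with
$$\xi=\sigma\tfrac{i+j}2e_3+\tfrac12\Lambda^{-d(i)}\nu,\qquad\text{offset }1-ij .$$
The positive multiples of $\nu$ leave these points active on $ss'$ and withdraw them on all other rods.

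The score of $y_t$ with port $t'$ is $-(t-t')^2$. Its score with $x_{ij}$ is
$$1-(t-i)(t-j)-\Lambda^{d(t)-d(i)} .$$
This is zero for $t=i$ and $t=j$. If $t\notin[i,j]$, then $(t-i)(t-j)\ge2$ and the score is below $-1$. If $i<t<j$, the whole block of $t$ lies between $i$ and $j$. Then $d(t)>d(i)$, and the score is at most $1+T^2-\Lambda=-1$.

Hence the edges join each port $t$ to $y_t$, and each $x_{ij}$ to $y_i$ and $y_j$. Every block becomes a tree with all its ports on one side of the bipartition. This proves the first assertion.

The terminal is adjacent to port $t$ and to no other port. Its score with $x_{ij}$ is $1-(t-i)(t-j)$. Since $t$ is extreme, this is at most $-1$ unless $t\in\{i,j\}$, and in that case $x_{ij}$ has the color of port $t$. □

We next use monotone planar satisfiability. A 3-CNF formula of size $M$ can be transformed in polynomial time into an equisatisfiable formula of size $O(M^2)$, together with a plane drawing of the following kind [L, KR, BK]. The variables are disjoint segments of a horizontal axis. Each clause is joined to its variables by at most three legs, which do not cross the axis. Clauses above the axis have only positive literals, and clauses below it have only negative literals.

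**Theorem 3:** Assuming ETH, the 3-3MM problem cannot be solved in time $2^{o(\sqrt n)}$.

**Proof:** Take such a drawing. By doubling legs, assume that every clause has three and that all legs end at distinct points of the axis. The drawing divides each open halfplane into regions. Introduce a *reference variable* for every region, and require the references of the two unbounded regions to differ.

Write $[I\mid I']$ for the constraint that the variables in $I$ are all equal or the variables in $I'$ are all equal. Around a clause, regions and legs occur in the cyclic order $a,f,b,g,c,h$, where $a,b,c$ are references and $f,g,h$ are the variables of the clause. Replace the clause by two new variables $u,v$ and the constraints
$$[a,f,b\mid a,u,b],\qquad[u,g\mid v,g],\qquad[a,v,c\mid a,h,c].$$

These force $a=b=c$. If neither $f$ nor $h$ equals $a$, they force $u=v=a$ and hence $g=a$. Conversely, suppose $a=b=c$ and one of $f,g,h$ equals $a$. The constraints are satisfied by $(u,v)=(g,a)$ if $f=a$, and by $(u,v)=(a,g)$ otherwise.

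Any two regions of a halfplane are connected by crossing legs, so all references in one halfplane are equal. Interpret the value of the upper references as true. The system is then solvable iff the formula is satisfiable.

We draw the system with the constraints as points and the variables as disjoint connected *wires*. In a small disk around a clause, place its three constraints in a row. The wires $f,u,v,h$ run along the row, before, between and after them. Wire $a$ runs above the row, and $b,g,c$ arrive from below. At each constraint $[I\mid I']$, the wires of $I$ end from the left and those of $I'$ end from the right. Outside the disks, an original variable follows its segment and legs, and a reference is a tree in its region.

Take a line $\ell$ just above the axis. For each clause, deform $\ell$ by a detour that runs beside the leg of $g$, enters the disk, passes vertically through the three constraints, and returns. The route within the disk is the same for all clauses, up to reflection. So $\ell$ remains a simple curve, crosses $O(1)$ wires per clause, and separates $I$ from $I'$ at every constraint. Extend the two unbounded references to meet $\ell$ from opposite sides, before all its other intersections.

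These two ends become an upper and a lower port with position 0. Following $\ell$, make each constraint a free gate and each wire crossing a rigid gate, with positions $4,8,12,\dots$. Each wire end at a gate becomes one of its ports, in order along $\ell$. The pieces of wire on the two sides of $\ell$ give noncrossing partitions of the upper ports and of the lower ports.

Apply lemma 9 to the rods $S_0S_4$ and $S_3S_4$. Its hypothesis holds because $S_1,S_3$ lie on one side of $S_0S_4$, and $S_2,S_0$ lie on one side of $S_3S_4$. A single point at $S_4$, with $\xi=0$ and both offsets zero, serves as the terminal for both ports of position 0.

Read the value of an upper port as its color, and the value of a lower port as the opposite color. Under this convention, a rigid gate preserves the value of a wire, a free gate imposes its constraint, and the terminal makes the two unbounded references differ. By lemma 8, $G$ is 3-colorable iff the formula is satisfiable. The construction has $n=O(M^2)$ points, and the theorem follows. □

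The last reduction uses a different frame. Let $J$ be the origin, and let $A,A'$ be unit vectors in the plane at an angle of $160^\circ$. Let $ABC$ be the equilateral triangle of side 1 whose angle at $A$ is bisected by $AJ$. Its two *poles* are $.55A\pm.75e_3$. Define $A'B'C'$ and its poles in the same way. The rods are the six sides, $AJ$ and $A'J$.

The squared distance from a pole is below $.99$ to $J$ and to each vertex of its own triangle. It exceeds $1.08$ to each vertex of the other triangle and to each other pole. To check this, note that $B$ and $C$ are at distance $2\sin15^\circ$ from $J$, in directions $75^\circ$ from $A$.

**Theorem 4:** Assuming ETH, the 4-3MM problem cannot be solved in time $2^{o(n/\log n)}$.

**Proof:** Start from the clause pairs and literal pairs of theorem 2. We distribute them over two plane drawings, called *sheets*, and connect them by relays. Each sheet has its own variables $\mathbf0\ne\mathbf1$.

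*Orders.* List the $M$ occurrences clause by clause. We rearrange this list so that the occurrences of each variable, and of each literal, are consecutive. Binary radix sort does this in $h=\lceil\log_2M\rceil$ passes. Each pass divides the occurrences into two classes and preserves the order within each class. Reverse every second list. We obtain lists $\pi_0,\dots,\pi_h$ such that each class of pass $r$ appears in opposite orders in $\pi_{r-1}$ and $\pi_r$.

*Constraints.* Create a *junction* $(r,\omega)$ for every $0\le r\le h$ and every occurrence $\omega$. Order the junctions first by $r$ and then by $\pi_r$. Pairs of variables are attached to them in stages.

- Stage 0 puts the clause pair of $\omega$ at $(0,\omega)$.
- Stage $r$, for $1\le r\le h$, has a *relay* for each $\omega$. The relay has a new variable $z$, and puts $(\mathbf0,z)$ at $(r-1,\omega)$ and $(z,\mathbf1)$ at $(r,\omega)$.
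- Stage $h+1$ puts the literal pair of $\omega$ at $(h,\omega)$.

Even stages belong to the first sheet and odd stages to the second. Each junction thus receives one pair from each sheet. We require that they not both be split.

Exactly one pair of each relay is split. If the clause pair of $\omega$ is split, then by induction each relay of $\omega$ has its second pair split, and so the literal is true. Conversely, given a satisfying assignment, choose a true occurrence in each clause and split only its clause pair. Split the second pairs of the relays of chosen occurrences, and the first pairs of all other relays. Every requirement is met. So the system is solvable iff the formula is satisfiable.

*Drawing.* In each sheet, place the pairs in junction order on a line $\ell$. A pair occupies two ports. The segment between them is a *bridge*, which no wire may cross. Different stages of one sheet occupy disjoint intervals of $\ell$. Draw the gadgets as follows.

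- For a clause, draw $z$ and $z'$ as short arcs.
- For a relay, draw $z$ as an arc above or below $\ell$, according to its class. The arcs of one class are nested, so they are disjoint.
- For a variable $x$ of the formula, join its ports by a comb above $\ell$. Join the $\mathbf0$-ports of its literal pairs by a comb below $\ell$, and their $\mathbf1$-ports by another.

Add a $\mathbf0$-port to the left of everything and a $\mathbf1$-port to the right. It remains to connect the wires of $\mathbf0$, and those of $\mathbf1$. A lone port counts as a wire.

Let $D$ be the union of the wires, the bridges, and the two rays of $\ell$ beyond the extreme ports. Fill its holes, which lie between teeth of combs and contain no other gadget. The complement of $D$ is connected. Each component of $D$ contains at most one $\mathbf0$-wire and at most one $\mathbf1$-wire, and these reach its boundary.

Form the graph whose vertices are the regions of the complement of $D\cup\ell$ and whose edges are the intervals of $\ell\setminus D$. It is connected. Draw a spanning tree of it, with a star inside each region, and add a branch to one boundary point of each $\mathbf0$-wire. This connects $\mathbf0$ and crosses each interval at most once. The tree touches each component of $D$ at most once and avoids the right ray. So the complement remains connected when the tree is added to $D$, and we can connect $\mathbf1$ in the same way.

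Every variable is now one connected wire, and the wires are disjoint. Make each new crossing of $\ell$ a port. There are $O(M\log M)$ ports, and the two halfplanes give two noncrossing partitions of them. An assignment to the ports is constant on the wires iff it is constant on the blocks of both partitions.

*Points.* Give the junctions widely spaced integer positions $\tau$ of polynomial size, the same in both sheets. Give the ports increasing integer positions, starting with 0. The ports of a junction get $\tau$ and $\tau+1$, and all other ports stay at least 2 away from every $\tau$.

Place the ports of the first sheet at $A$, with $\xi=te_3$ and offset $-t^2$ on $AB$ and $AC$. Realize their two partitions on $AB$ and $AC$ by lemma 9. Its hypothesis holds because $J$ lies inside the angle $BAC$. Add a terminal at $B$ for the first port and a terminal at $C$ for the last, both with offset zero on $BC$. The first terminal has $\xi=0$, so their score is zero. They form the only edge across $BC$. In a 2-coloring, they force $\mathbf0\ne\mathbf1$. Treat the second sheet in the same way at $A'B'C'$.

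By (O2), a port has offset $-\kappa t^2$ on its rod to $J$, where now $\kappa=4/\sqrt3-1$. For each junction, place a point at $J$ with $\xi=-\kappa\tau e_3$ and offset $\kappa(1-\tau^2)$ on both rods. This is possible by (O1). Its score with a port is $\kappa(1-(t-\tau)^2)$, so it is adjacent exactly to the four ports of its junction. Finally, place one point at each pole and apply lemma 7.

*Correctness.* In a 4-coloring the poles have different colors, say 1 and 2 for those of $ABC$, and 3 and 4 for those of $A'B'C'$. The points at $A,B,C$ then use only colors 1 and 2, and the points at $A',B',C'$ use only 3 and 4. By lemma 9, they define assignments to the two sheets. If both pairs of a junction were split, its point would be adjacent to all four colors. Hence the system is solved.

Conversely, a solution gives proper colorings of the two triangles with these two pairs of colors. Edges between the triangles cause no conflict. The poles take the colors of their own triangle, and each junction point takes a color missing from its ports.

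The construction takes polynomial time and has $n=O(M\log M)$ points. An algorithm with running time $2^{o(n/\log n)}$ would therefore decide the formula in time $2^{o(M)}$. □

Adding a point far from all others raises the required number of clusters by one, and adding a zero coordinate raises the dimension. Theorems 1 to 4 thus give the new entries of table 1. We do not know whether the logarithmic factors in theorems 1 and 4 can be removed.
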